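\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ut}{\tilde{u}}
\newcommand{\Pemp}{\mathcal{P}_{\mathrm{Empirical}}}
\newcommand{\Ppop}{\mathcal{P}_{\mathrm{Population}}}
\newcommand{\Pbay}{\mathcal{P}_{\mathrm{Bayes}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Fr}{Fr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Shrinking the Parameter Set: A Short Proof of the Conv4Rec Generalization Bounds for Implicit and Explicit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main generalization bound of Ledent, Kasalick\'y, Alves and Lauw for the autoencoder Conv4Rec, with smaller constants. By Markov's inequality, the parameters at which Hoeffding's bound fails occupy too little volume to fill a shrunken copy of the parameter set. Every parameter lies in such a copy, and the network is almost constant on it. The argument uses no covering numbers, Rademacher complexities or entropy integrals. It also yields the recovery of the sampling distribution in total variation, and we improve the accompanying square loss guarantee from order $N^{-1/4}$ to order $N^{-1/2}$ while allowing noisy ratings. Finally, a separate elementary argument proves the norm-based bound, with a necessary scaling factor restored and a factor of the square root of the embedding dimension removed.
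\end{abstract}

\section{Introduction}

A recommender system observes two things about its $m$ users and $n$ items: which pairs interact (\emph{implicit feedback}), and which ratings result (\emph{explicit feedback}). The autoencoder Conv4Rec~\cite{conv4rec} predicts both. It compresses the history of each user to a vector in $\R^r$. A decoder with $D_2$ weights then outputs, for each item, a distribution over the possible ratings and the outcome ``no interaction''.

The main theorem about this model~\cite[Theorem 1]{conv4rec} says that about $mr+D_2$ observations suffice for generalization. Its counterpart for implicit feedback~\cite[Theorem 3]{conv4rec} says that cross-entropy training recovers the sampling distribution. The proofs first bound a Lipschitz constant by exchanging one layer at a time. They then cover the embeddings and the weights, and pass the product cover through Dudley's integral, Talagrand's contraction lemma and the Rademacher generalization theorem.

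In this paper we replace those steps by one observation. The admissible embeddings and weights form a convex body $\Theta$ of dimension $d=mr+D_2$. Shrinking $\Theta$ by a factor $\varepsilon$ towards any of its points gives a subset of relative volume $\varepsilon^d$. If the parameters which generalize badly have relative volume less than $\varepsilon^d$, then each of these subsets contains a parameter which generalizes well.

The paper makes three contributions.
\begin{enumerate}
\item We prove the parameter-counting bound from Hoeffding's and Markov's inequalities, with smaller explicit constants (Theorem~\ref{thm:count}). The whole proof is Appendix~\ref{ap:count}.
\item We prove the norm-based bound without quoting any covering theorem, and remove a factor $\sqrt r$ (Theorem~\ref{thm:norm}). The statement printed in~\cite{conv4rec} omits a factor which is present in its proof, and we show that this factor is needed.
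\item We obtain the total variation guarantee from the same proposition as Theorem~\ref{thm:count}, together with a faster rate for the square loss (Theorem~\ref{thm:tv}).
\end{enumerate}

\section{Related Works}

\noindent\textbf{Parameter counting:} The analysis in~\cite{conv4rec} adapts those of Long and Sedghi~\cite{longsedghi} and Graf et al.~\cite{graf}, which also combine covers with empirical process theory. The simplest earlier method we know for bounds of this kind is discretization at a single scale, as in~\cite{sco}. There one proves a Lipschitz estimate, chooses a maximal separated set, bounds its size by packing disjoint balls, and takes a union bound over it. That method already avoids Rademacher complexities, so our saving over it is smaller than our saving over~\cite{conv4rec}. It consists in dropping the net and the packing argument: the only fact about volume that we use is how it scales.

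\noindent\textbf{Volume arguments:} The ingredients of our proof are old, although we have not found them combined in this way. Shrinking a convex set towards a point is the device of Blum and Kalai~\cite{blumkalai} for universal portfolios; see also~\cite{hak}. Using Markov's inequality under a prior in place of a union bound is the basis of PAC-Bayesian theory~\cite{mcallester,vanerven}. Our induction over layers is of the type used in~\cite{nbs}. From~\cite{conv4rec} we take the layer norms, the idea of treating the embeddings as free parameters, and the idea of comparing the excess risk with a KL divergence. We do not invoke any result of that paper.

\noindent\textbf{Norm-based bounds:} Layerwise approximation and the allocation of errors with exponent $2/3$ are due to Bartlett, Foster and Telgarsky~\cite{bft}, and summing over scales is Dudley's chaining~\cite{dudley}. Zhang~\cite{zhang} derived $L^\infty$ covers of linear classes from online mistake bounds. Ledent et al.~\cite{lmlk} extended these to the $(2,1)$ norm by also discretizing the row norms. Our Lemma~\ref{lem:perceptron} follows Zhang's idea, with increasing step sizes that make this extra discretization unnecessary. Shamir~\cite{shamir} recently obtained width-independent bounds under Frobenius constraints. They have a slower rate in $N$ and no reference matrices, so they do not imply Theorem~\ref{thm:norm}.

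\section{Methodology}

\noindent\textbf{Basic notation:} The possible ratings are $u_1<\dots<u_k$, and $\ut=u_k-u_1$. We observe $N$ independent triples $(i_t,j_t,\kappa_t)$ from a distribution $p$ on $\mathcal Z=[m]\times[n]\times[k]$, and write $p_{i,j}=\sum_{\kappa}p_{i,j,\kappa}$. For $f:\mathcal Z\to\R$, let
\[
\Delta(f)=\sum_{z\in\mathcal Z}p_zf(z)-\frac1N\sum_{t=1}^Nf(i_t,j_t,\kappa_t),\qquad \osc f=\max f-\min f .
\]
Thus $|\Delta(f)|\le\osc f\le2\|f\|_\infty$. Unmarked vector norms are Euclidean, and $0<\delta<1$ throughout.

\noindent\textbf{Architecture:} The encoder assigns to user $i$ an embedding $x_i\in\R^r$. Our bounds hold for all embeddings of bounded norm simultaneously, so the encoder may depend on the sample in any way. The decoder has $L_0\ge1$ fully connected layers followed by $L-L_0$ convolutions of size $1\times1$, with widths $K_0=r,K_1,\dots,K_L=k+1$. Its matrices $W^1,\dots,W^L$ have $D_2$ entries in total. The matrix $W^{L_0}$ is a stack of $n$ blocks $W^{L_0}_j\in\R^{K_{L_0}\times K_{L_0-1}}$, one for each item. For $\ell\ne L_0$ put $W^\ell_j=W^\ell\in\R^{K_\ell\times K_{\ell-1}}$. At each pair $(i,j)$, the decoder is then an ordinary feedforward network:
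\[
h^0_{i,j}=x_i,\qquad h^\ell_{i,j}=\sigma\big(W^\ell_jh^{\ell-1}_{i,j}\big),\qquad (g_{i,j,\kappa})_{\kappa=0}^k=h^L_{i,j}.
\]
The activation $\sigma$ acts on coordinates, is $1$-Lipschitz and vanishes at $0$. It may vary with the layer. The condition $\sigma(0)=0$ is implicit in~\cite{conv4rec}, where activations are bounded by products of norms; see also Remark~\ref{rem:sigma}.

\noindent\textbf{Predictions:} The scores $g$ define probabilities and predicted ratings
\[
G_{i,j,\kappa}=\frac{e^{g_{i,j,\kappa}}}{\sum_{\kappa'=0}^ke^{g_{i,j,\kappa'}}},\qquad
F_{i,j}=\frac{\sum_{\kappa=1}^ku_\kappa G_{i,j,\kappa}}{\sum_{\kappa=1}^kG_{i,j,\kappa}},
\]
where $\kappa=0$ stands for ``no interaction''.

\noindent\textbf{Loss functions:} We write $\Pemp$ and $\Ppop$ for the means of $(u_\kappa-F_{i,j})^2$ under the sample and under $p$. The least value of $\Ppop$ over all matrices $F$ is denoted by $\Pbay$. The training loss analysed in~\cite{conv4rec} is
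\[
\widehat{\mathcal L}(g)=\frac1N\sum_{t=1}^N\big(g_{i_t,j_t,0}-g_{i_t,j_t,\kappa_t}\big)-\frac1N\sum_{i,j}\log G_{i,j,0}.
\]
It is proportional to the reconstruction cross-entropy when no pair is sampled twice. Its expectation for fixed $g$ is $\mathcal L(g)$.

\section{Generalization Bounds}

\subsection{Layer norms}

On activations, $\|\cdot\|_\ell$ is the Euclidean norm for $\ell<L$ and the maximum norm for $\ell=L$. On weights,
\[
\|W^\ell\|_\ell=\max_{j\le n}\ \max_{\|v\|\le1}\|W^\ell_jv\|_\ell ,
\]
which agrees with the norm of~\cite{conv4rec}. We write $\|A^\top\|_{2,1}$ for the sum of the norms of the rows of $A$. The reference weights $M^1,\dots,M^L$ are fixed before the sample is drawn.

\subsection{Parameter-counting bounds}

Fix $\beta,\nu,\chi>0$, and suppose that $\|M^\ell\|_\ell\le1+\nu$ for all $\ell$. With $d=mr+D_2$, define
\begin{align*}
\Theta&=\Big\{(x_1,\dots,x_m,W^1,\dots,W^L)\in\R^d:\ \max_i\|x_i\|\le\chi,\ \ \sum_\ell\|W^\ell-M^\ell\|_\ell\le\beta\Big\},\\
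\tau&=\sqrt{\frac{d\,\big[\beta+\nu L+\log\big(1+5N\chi(1+\beta)\big)\big]+\log(2/\delta)}{2N}} .
\end{align*}
Let $g(\theta)$ be the score tensor produced by $\theta\in\Theta$.

\begin{theorem}\label{thm:count}
With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies
\[
|\Ppop-\Pemp|\le\ut^2\Big(\tau+\frac4N\Big).
\]
\end{theorem}

\noindent\textbf{Comparison:} The explicit form of~\cite[Theorem 1]{conv4rec}, given in the appendix of that paper, is $\ut^2$ times
\[
3\sqrt{\frac{\log(2/\delta)}{2N}}+\frac{16}N+\sqrt{\frac{48d(\beta+\nu L)}N}+\sqrt{\frac{d\log\big(1+72N(\chi+\beta)(\chi+1)\big)}N}.
\]
Since the square root is subadditive and $\chi(1+\beta)\le(\chi+\beta)(\chi+1)$, Theorem~\ref{thm:count} improves on it term by term, for all values of the parameters.

\subsection{Norm-based bounds}

Fix $\chi,a_1,\dots,a_L,s_1,\dots,s_L>0$, allow arbitrary reference weights, and put
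\[
S=\chi\prod_{\ell=1}^Ls_\ell,\qquad\Gamma=S\Big[\sum_{\ell=1}^L(a_\ell/s_\ell)^{2/3}\Big]^{3/2},\qquad\Lambda=\log(1+2mnD_2).
\]

\begin{theorem}\label{thm:norm}
With probability at least $1-\delta$, all embeddings and weights with
\begin{equation}\label{eq:normcond}
\begin{gathered}
\max_i\|x_i\|\le\chi,\qquad\|W^\ell\|_\ell\le s_\ell\quad(\ell\le L),\\
\|(W^\ell-M^\ell)^\top\|_{2,1}\le a_\ell\quad(\ell<L),\qquad\|W^L-M^L\|_{\Fr}\le a_L
\end{gathered}
\end{equation}
satisfy
\[
\frac{|\Ppop-\Pemp|}{\ut^2}\le8\sqrt{\frac{\log(2/\delta)}N}+\frac2N+6\sqrt{\frac{mr\log(1+8NS\sqrt r)}N}+21\lceil\log_2N\rceil\,\Gamma\sqrt{\frac\Lambda N}.
\]
\end{theorem}

\noindent\textbf{Comparison:} Up to logarithms, the last term obtained in the proof of~\cite[Theorem 2]{conv4rec} is $\Gamma\sqrt{r/N}$, whereas ours is $\Gamma/\sqrt N$. The occurrences of $m$ and $r$ in our logarithms are harmless, since a bound of order $\sqrt{mr/N}$ is trivial unless $mr\le N$. The statement printed in~\cite{conv4rec} has $\Gamma/\chi$ in place of $\Gamma$. If $\chi$ is treated as a constant, it follows from Theorem~\ref{thm:norm}. If not, it is false (Remark~\ref{rem:chi}).

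\subsection{Total variation guarantees}

We return to the setting of Theorem~\ref{thm:count}. Fix $B>0$. We call $p$ \emph{realizable} if some tensor $g^*$ with $\|g^*\|_\infty\le B$ has the probabilities
\[
G^*_{i,j,\kappa}=Np_{i,j,\kappa}\quad(\kappa\ge1),\qquad G^*_{i,j,0}=1-Np_{i,j}.
\]
In~\cite{conv4rec}, $g^*$ is moreover required to be an output of the network. Given scores $\widehat g$ with probabilities $\widehat G$, let $\widehat p$ be the distribution on $\mathcal Z$ proportional to $(\widehat G_{i,j,\kappa})_{\kappa\ge1}$.

\begin{theorem}\label{thm:tv}
Suppose that $p$ is realizable, and let $Q=8B\tau+8\min(B^2,1/N)$. With probability at least $1-\delta$, every $\widehat g\in g(\Theta)$ with $\|\widehat g\|_\infty\le B$ and $\widehat{\mathcal L}(\widehat g)\le\widehat{\mathcal L}(g^*)$ satisfies
\begin{gather}
\KL(p,\widehat p)\le Q,\label{eq:kl}\\
\sum_{i,j}|p_{i,j}-\widehat p_{i,j}|\le\|p-\widehat p\|_1\le\sqrt{2Q},\label{eq:l1}\\
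\Ppop-\Pbay\le\ut^2\min(1,Q/2).\label{eq:mse}
\end{gather}
In particular, this applies to a minimizer of $\widehat{\mathcal L}$ under these norm constraints whenever $g^*$ is feasible.
\end{theorem}

\noindent\textbf{Comparison:} We have $Q\le22B\tau$, because $\min(B^2,1/N)\le B/\sqrt N\le1.7B\tau$. Hence $\mathcal Q=4Q$ has the order required in~\cite[Theorem 3]{conv4rec}, with the logarithms read as in the appendix there. Both conclusions of that theorem follow: the $L^1$ bound $\sqrt{\mathcal Q/2}$ for the normalized estimate, and $\Ppop\le2\ut^2\sqrt{\mathcal Q/2}$ when $\Pbay=0$.

Inequality~\eqref{eq:mse} is linear in $Q$ and permits noise. The second point matters: softmax probabilities are positive, so a realizable $p$ is never noiseless when $k\ge2$.

\noindent\textbf{Constants:} For $B>1$, the range treated by the proof in~\cite{conv4rec}, our $Q$ is smaller than the explicit KL bound obtained there. The resulting explicit bound $\sqrt{Q/2}$ holds for the total variation distance $\frac12\|p-\widehat p\|_1$. We do not claim the same numerical constant for $\|p-\widehat p\|_1$; in~\cite{conv4rec} it comes from quoting Pinsker's inequality without this factor $\frac12$.

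\medskip
\noindent\textbf{Conclusion:} The parameter-counting guarantees for both kinds of feedback follow from one uniform version of Hoeffding's inequality. Its proof uses only the convexity of the constraints and the stability of the forward pass. Finite approximations and chaining remain only in the norm-based bound.

\appendices

\section{Proof of the Parameter-counting Bound}\label{ap:count}

\begin{proposition}\label{prop:main}
Associate to each score tensor $g$ a function $f_g:\mathcal Z\to\R$, independently of the sample, so that $\|f_g-f_{g'}\|_\infty\le\lambda\|g-g'\|_\infty$. Then with probability at least $1-\delta$,
\[
|\Delta(f_g)|\le\tau\osc f_g+4\lambda/N\qquad\text{for all }g\in g(\Theta).
\]
\end{proposition}

\begin{proof}
We may assume $\tau\le1$, since $|\Delta(f)|\le\osc f$. Put
\[
\varepsilon=\frac{e^{-\beta-\nu L}}{1+5N\chi(1+\beta)},\qquad\text{so that}\qquad2e^{-2N\tau^2}=\delta\varepsilon^d .
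\]

\textbf{Every shrunken copy contains a good point.} Call $\theta\in\Theta$ \emph{bad} if $|\Delta(f_{g(\theta)})|>\tau\osc f_{g(\theta)}$, and \emph{good} otherwise. By Hoeffding's inequality, each $\theta$ is bad with probability at most $\delta\varepsilon^d$. So the expected fraction of the volume of $\Theta$ which is bad is at most $\delta\varepsilon^d$. By Markov's inequality, this fraction is less than $\varepsilon^d$ with probability at least $1-\delta$.

On this event, take any $\theta\in\Theta$. The set $(1-\varepsilon)\theta+\varepsilon\Theta$ lies in $\Theta$ by convexity and has a fraction $\varepsilon^d$ of its volume. It therefore contains a good point $\theta'$.

\textbf{The scores barely move.} Mark the quantities belonging to $\theta'$ with primes, and let $\omega_\ell=\|W^\ell-W'^\ell\|_\ell$. Then $\|x_i-x_i'\|\le2\varepsilon\chi$ and $\sum_\ell\omega_\ell\le2\varepsilon\beta$. The number $c_\ell=1+\nu+\|W^\ell-M^\ell\|_\ell+\omega_\ell$ is at least $1$, $\|W^\ell\|_\ell$ and $\|W'^\ell\|_\ell$. At each pair $(i,j)$ we thus have $\|h^\ell\|_\ell\le\chi c_1\cdots c_\ell$ and
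\[
\|h^\ell-h'^\ell\|_\ell\le c_\ell\|h^{\ell-1}-h'^{\ell-1}\|+\omega_\ell\|h^{\ell-1}\| .
\]
Dividing by $c_1\cdots c_\ell$ and summing over $\ell$ gives
\[
\|g(\theta)-g(\theta')\|_\infty\le2\varepsilon\chi(1+\beta)\prod_\ell c_\ell\le2\varepsilon\chi(1+\beta)\,e^{\nu L+\beta+2\varepsilon\beta}\le\frac1N ,
\]
where the last step uses $\varepsilon\beta\le\beta e^{-\beta}\le1/e$ and $2e^{2/e}<5$.

Hence $f_{g(\theta)}$ and $f_{g(\theta')}$ differ by at most $\lambda/N$ everywhere. Since $\theta'$ is good,
\[
|\Delta(f_{g(\theta)})|\le\tau\big(\osc f_{g(\theta)}+2\lambda/N\big)+2\lambda/N\le\tau\osc f_{g(\theta)}+4\lambda/N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Take $f_g(i,j,\kappa)=(u_\kappa-F_{i,j})^2\in[0,\ut^2]$. The derivative of $F_{i,j}$ with respect to the scores, in a direction $v$, is the covariance of $u_\kappa$ and $v_\kappa$ under the distribution on $[k]$ proportional to $e^{g_{i,j,\kappa}}$. By Cauchy--Schwarz, it is at most $\frac{\ut}2\|v\|_\infty$ in absolute value. The square is $2\ut$-Lipschitz on $[-\ut,\ut]$, so
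\begin{equation}\label{eq:lip}
\|f_g-f_{g'}\|_\infty\le\ut^2\|g-g'\|_\infty .
\end{equation}
Apply Proposition~\ref{prop:main} with $\lambda=\ut^2$.
\end{proof}

\begin{remark}\label{rem:sigma}
The condition $\sigma(0)=0$ was used only to bound $\|h^\ell\|$ for $\ell<L$. Without it, that bound holds with $\chi+|\sigma(0)|\sum_{\ell=1}^{L-1}\sqrt{K_\ell}$ in place of $\chi$. Theorems~\ref{thm:count} and~\ref{thm:tv} then hold with the same replacement inside the logarithm in $\tau$.
\end{remark}

\section{Proof of the Norm-based Bound}\label{ap:norm}

We first approximate one layer by a short list of perceptron updates.

\begin{lemma}\label{lem:perceptron}
Let $a,b,\gamma>0$, and let $V\subset\R^K$ consist of at most $q$ vectors of norm at most $b$. For each of the following properties, there is a set $\mathcal C\subset\R^{J\times K}$ of size at most $(1+2Jq)^{3a^2b^2/\gamma^2}$ which has it.
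\begin{enumerate}
\item[(i)] If $\|A^\top\|_{2,1}\le a$, then some $\bar A\in\mathcal C$ has $\|(A-\bar A)v\|\le\gamma$ for all $v\in V$.
\item[(ii)] If $\|A\|_{\Fr}\le a$, then some $\bar A\in\mathcal C$ has $\|(A-\bar A)v\|_\infty\le\gamma$ for all $v\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescaling the vectors or the matrices preserves $ab/\gamma$. For (i), we may therefore assume $b=1$ and $\gamma^2=2a$. Let $w$ be a row of $A$, of norm $\rho$, and start from $\bar w=0$. At step $t=1,2,\dots$, if some $v\in\pm V$ has $\langle w-\bar w,v\rangle>\sqrt t$, add $\sqrt t\,v$ to $\bar w$; otherwise stop. The update at step $t$ decreases $\|w-\bar w\|^2$ by at least $t$. So the process stops after $T\le\sqrt2\rho$ updates, and then
\[
\langle w-\bar w,v\rangle^2\le\min(\rho^2,T+1)\le2\rho\qquad(v\in V).
\]
For the last inequality, use the first entry of the minimum if $\rho\le2$ and the second otherwise. Summing over the rows gives $\|(A-\bar A)v\|^2\le2a=\gamma^2$, after at most $\sqrt2a\le3a^2/\gamma^2$ updates in total.

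For (ii), assume $b=\gamma=1$ and replace $\sqrt t$ by $1$. Each row needs at most $\rho^2$ updates, so there are at most $a^2$ in total.

In both cases $\bar A$ is determined by the list of updates, each of which names a row and an element of $\pm V$. There are at most $(1+2Jq)^s$ such lists of length at most $s$.
\end{proof}

\begin{proposition}\label{prop:cover}
For $\eta>0$, let $H(\eta)=mr\log(1+4S\sqrt r/\eta)+12\Gamma^2\Lambda/\eta^2$. There is a deterministic set of at most $e^{H(\eta)}$ tensors which approximates, to within $\eta$ in $\|\cdot\|_\infty$, every score tensor arising from~\eqref{eq:normcond}.
\end{proposition}

\begin{proof}
Let $b_\ell=\chi s_1\cdots s_\ell$, so that $\|h^\ell_{i,j}\|_\ell\le b_\ell$ and $b_L=S$. Put $\alpha_\ell=(a_\ell/s_\ell)^{2/3}$, $\alpha=\sum_\ell\alpha_\ell$, $\epsilon_0=\eta/(2S)$ and $\epsilon_\ell=\epsilon_0\alpha_\ell/\alpha$.

Round each coordinate of $x_i$ towards zero to a multiple of $\chi\epsilon_0/\sqrt r$, and call the result $\bar h^0_{i,j}$. It has norm at most $b_0$ and error at most $b_0\epsilon_0$. Over all users, there are at most $(1+2\sqrt r/\epsilon_0)^{mr}$ outcomes.

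Given the $mn$ vectors $\bar h^{\ell-1}_{i,j}$, apply Lemma~\ref{lem:perceptron} to them with $A=W^\ell-M^\ell$, $a=a_\ell$, $b=b_{\ell-1}$ and $\gamma=b_\ell\epsilon_\ell$. Use (i) if $\ell<L$ and (ii) if $\ell=L$. As $A$ has at most $D_2$ rows, there are at most $\exp(3\Lambda\alpha_\ell^3/\epsilon_\ell^2)$ choices of $\bar A$. Let $\bar h^\ell_{i,j}$ be $\sigma\big((M^\ell+\bar A)_j\bar h^{\ell-1}_{i,j}\big)$, projected onto the Euclidean ball of radius $b_\ell$ if $\ell<L$. Projection does not increase the distance to $h^\ell_{i,j}$, so
\[
\|h^\ell_{i,j}-\bar h^\ell_{i,j}\|_\ell\le s_\ell\|h^{\ell-1}_{i,j}-\bar h^{\ell-1}_{i,j}\|+b_\ell\epsilon_\ell .
\]
The final error is at most $S(\epsilon_0+\dots+\epsilon_L)=\eta$. Multiplying the numbers of choices gives the claim, because $\sum_{\ell\ge1}3\alpha_\ell^3/\epsilon_\ell^2=3\alpha^3/\epsilon_0^2=12\Gamma^2/\eta^2$.
\end{proof}

The decoder is approximated here only at the $m$ rounded embeddings. In~\cite{conv4rec} it is approximated on a whole net of a ball in $\R^r$, which is the origin of the extra $\sqrt r$.

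\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Let $f$ be the square loss of an admissible network, divided by $\ut^2$. Put $f_0=0$ and $T=\lceil\log_2N\rceil$. For $1\le t\le T$, let $f_t$ be the corresponding normalized loss of its approximation in Proposition~\ref{prop:cover} with $\eta=2^{-t}$. By~\eqref{eq:lip}, $\|f-f_t\|_\infty\le2^{-t}$ for $0\le t\le T$.

As the network varies, $f_t-f_{t-1}$ ranges over at most $e^{2H(2^{-t})}$ deterministic functions, each of oscillation at most $6\cdot2^{-t}$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-t}\delta$ they all satisfy
\begin{align*}
|\Delta(f_t-f_{t-1})|&\le6\cdot2^{-t}\sqrt{\frac{2H(2^{-t})+(t+1)\log(2/\delta)}{2N}}\\
&\le6\cdot2^{-t}\sqrt{\frac{mr\log(1+8NS\sqrt r)}N}+21\,\Gamma\sqrt{\frac\Lambda N}+6\cdot2^{-t}\sqrt{\frac{(t+1)\log(2/\delta)}{2N}},
\end{align*}
where we used $2^t\le2N$. Now sum over $t$, using $\sum_{t\ge1}2^{-t}\sqrt{t+1}\le\sqrt3$ (Jensen's inequality) and $|\Delta(f-f_T)|\le2/N$.
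\end{proof}

\begin{remark}\label{rem:chi}
The factor $\chi$ in $\Gamma$ cannot be dropped or moved into a logarithm. Take ReLU activations, $m=r=K_1=L_0=1$, $L=k=2$, $n=2N$, $M^1=M^2=0$ and $x_1=\chi=N^2$. Let the item be uniform and the rating always $u_2$. Put $W^2=(0,0,1)^\top$, and let $W^1_j$ be $1/\chi$ on sampled items and $0$ elsewhere. Then~\eqref{eq:normcond} holds with $s_1=1/\chi$, $a_1=N/\chi$ and $s_2=a_2=1$. The loss is $\ut^2/(1+e)^2$ on sampled items and $\ut^2/4$ on the others, so the gap always exceeds $\ut^2/12$. But $\Gamma/\chi=O(1/N)$, so the bound printed in~\cite[Theorem 2]{conv4rec} tends to zero.
\end{remark}

\section{Proof of the Total Variation Guarantee}\label{ap:tv}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
\textbf{Excess risk.} Apply Proposition~\ref{prop:main}, with $\lambda=2$, to
\[
f_g(i,j,\kappa)=(g_{i,j,0}-g_{i,j,\kappa})-(g^*_{i,j,0}-g^*_{i,j,\kappa}).
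\]
The second sum in the definition of $\widehat{\mathcal L}$ cancels in $\mathcal L-\widehat{\mathcal L}$. Since $\widehat{\mathcal L}(\widehat g)\le\widehat{\mathcal L}(g^*)$ and $\osc f_{\widehat g}\le8B$, we get
\[
\mathcal L(\widehat g)-\mathcal L(g^*)\le\Delta(f_{\widehat g})\le8B\tau+8/N .
\]

\textbf{Divergence.} By the definition of $G^*$, we have $N\mathcal L(g)=-\sum_{i,j}\sum_{\kappa=0}^kG^*_{i,j,\kappa}\log G_{i,j,\kappa}$. Let $\varphi(a,b)=a\log(a/b)-a+b\ge0$ and $Z=\sum_{z\in\mathcal Z}\widehat G_z$. The tensors $G^*$ and $\widehat G$ have the same total mass, so discarding the terms with $\kappa=0$ gives
\begin{align*}
N\big(\mathcal L(\widehat g)-\mathcal L(g^*)\big)&=\sum_{i,j}\sum_{\kappa=0}^k\varphi\big(G^*_{i,j,\kappa},\widehat G_{i,j,\kappa}\big)\\
&\ge\sum_{z\in\mathcal Z}\varphi(Np_z,Z\widehat p_z)=N\KL(p,\widehat p)+\varphi(N,Z).
\end{align*}
Thus $\KL(p,\widehat p)\le8B\tau+8/N$, which is~\eqref{eq:kl} if $B^2\ge1/N$.

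For smaller $B$, note that $|\log(\widehat G_z/G^*_z)|\le4B$, so $Y=\log(\widehat p/p)$ has oscillation at most $8B$. Hoeffding's lemma gives $\KL(p,\widehat p)=\log\E_pe^{Y-\E_pY}\le8B^2$. This completes~\eqref{eq:kl}, and~\eqref{eq:l1} follows from the triangle inequality and Pinsker's inequality.

\textbf{Square loss.} Let $R_{i,j}$ be the mean rating under $p(\cdot\mid i,j)$. The prediction $F_{i,j}$ is the mean rating under $\widehat p(\cdot\mid i,j)$, so
\[
|F_{i,j}-R_{i,j}|\le\frac{\ut}2\,\|p(\cdot\mid i,j)-\widehat p(\cdot\mid i,j)\|_1\le\ut .
\]
By Pinsker's inequality and the chain rule,
\[
\Ppop-\Pbay=\sum_{i,j}p_{i,j}(F_{i,j}-R_{i,j})^2\le\frac{\ut^2}2\sum_{i,j}p_{i,j}\KL\big(p(\cdot\mid i,j),\widehat p(\cdot\mid i,j)\big)\le\frac{\ut^2}2\KL(p,\widehat p).
\]
The last two displays prove~\eqref{eq:mse}.
\end{proof}

\section{Classic Lemmas}

Besides the inequalities of Markov, Jensen and Cauchy--Schwarz, we have used only the following facts.

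\begin{lemma}[Hoeffding's inequality and lemma~\cite{hoeffding}]
For fixed $f:\mathcal Z\to\R$ and $t>0$, we have $\mathbb P\big(|\Delta(f)|>t\osc f\big)\le2e^{-2Nt^2}$ and $\log\E_pe^{f-\E_pf}\le(\osc f)^2/8$.
\end{lemma}

\begin{lemma}[Pinsker's inequality and the chain rule~\cite{coverthomas}]
For positive distributions $P,P'$ on a finite set, let $\KL(P,P')=\sum_zP_z\log(P_z/P'_z)$. Then $\|P-P'\|_1^2\le2\KL(P,P')$. On a product of two sets, with first marginals $P_1$ and $P_1'$,
\[
\KL(P,P')=\KL(P_1,P_1')+\sum_xP_1(x)\KL\big(P(\cdot\mid x),P'(\cdot\mid x)\big).
\]
\end{lemma}

\end{document}
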